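# One Experiment Removes the Exponential Cost of Testing and Learning Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

With observational data, deciding whether a hidden causal graph on $n$ variables lies in a given Markov equivalence class can take $2^{\Omega(n)}$ conditional independence tests. Learning the class is at least as expensive. We determine the cost of both problems when a fixed number of experiments is allowed.

With a single hard experiment, *testing* takes $\Theta(n^2)$ tests and *learning* takes $\Theta(n^2\log^2 n)$ tests. The algorithms intervene on a random half of the variables, run in polynomial time, and work for every DAG, without sparsity or parametric assumptions. With a single soft experiment, both problems take $n^{\Theta(\log n/\log\log n)}$ tests. With two experiments of either kind, both take $\Theta(n^2)$ tests, and further experiments do not improve this order. Randomness is essential: a deterministic algorithm with any constant number of experiments still needs $2^{\Omega(n)}$ tests.

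## 1 INTRODUCTION

Constraint-based methods infer a causal directed acyclic graph (DAG) from conditional independence (CI) tests (Spirtes et al., 2000). Observational data identify the DAG up to its Markov equivalence class (MEC), but finding this class can take exponentially many tests. Zhang, Shiragur and Uhler (2024) showed that the difficulty remains when the class is given and only has to be checked. The cost of this *membership testing* problem is exponential in the size $s$ of the largest undirected clique of the class, and $s$ can equal $n$. They asked how the problem changes when interventional data are available.

Experiments are usually studied as a way to orient edges once the MEC is known. That leaves the exponential first step in place. Since experiments are expensive, we ask whether very few of them can remove it:

> *Can a constant number of experiments make it efficient to test, or even to learn, the Markov equivalence class of an arbitrary causal graph?*

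We show that one hard experiment is enough, and we determine the worst-case number of tests for every experimental budget.

| Experiments | Testing | Learning |
|---|---|---|
| none (Zhang et al., 2024) | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| one soft | $n^{\Theta(\log n/\log\log n)}$ | $n^{\Theta(\log n/\log\log n)}$ |
| one hard | $\Theta(n^2)$ | $\Theta(n^2\log^2 n)$ |
| two or more, of either kind | $\Theta(n^2)$ | $\Theta(n^2)$ |

Thus two experiments reduce the cost of learning to a constant number of tests per pair of variables, on average. With one hard experiment, testing is strictly cheaper than learning, by a factor of order $\log^2 n$.

**Organization.** Section 2 fixes the model and Section 3 states the results. Section 4 proves the lower bounds. Section 5 gives the algorithms for one hard experiment, and Section 6 those for soft experiments. Section 7 discusses limitations. Deferred proofs are in the appendices.

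### 1.1 Related Works

From observational data, the MEC can be learned with $n^{O(s)}$ tests (Franquesa Monés et al., 2026), or with $O(n^2+nd^22^d)$ tests for maximum in-degree $d$ (Mokhtarian et al., 2021). Our Lemma 11 adapts the elimination method of the latter paper. From Zhang et al. (2024) we take the canonical CI tests, and our Lemma 5 is a variant of their missing-edge argument.

The closest algorithmic work is that of Shiragur et al. (2024). With polynomially many tests they find an ordered partition of the nodes into single-source parts. They recover the graph when the experiments suffice to orient every edge, which about $\log_2 n$ experiments guarantee. We use their idea of conditioning on ancestral sets, and our final blocks resemble their parts. Kocaoglu et al. (2017) use $O(\log^2 n)$ random experiments, and Hou et al. (2026) obtain a quadratic number of tests from single-target interventions. Both allow latent variables. We know of no published polynomial bound for arbitrary DAGs with a constant number of experiments in the CI oracle model.

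Another line of work counts the experiments needed to identify the whole DAG, without charging for tests (Eberhardt et al., 2005; Hauser and Bühlmann, 2014). There, Hu et al. (2014) observed that random targets break undirected cliques into pieces of logarithmic size. This idea motivates our design. They take the MEC as given, whereas finding it is our task. Small cliques alone do not make that task easy: one soft experiment breaks them just as a hard one does, yet leaves a superpolynomial cost.

## 2 PRELIMINARIES

### 2.1 Graph Definitions

The hidden DAG $H$ has node set $V=[n]$. We write $\mathrm{pa}(v)$, $\mathrm{an}(v)$ and $\mathrm{de}(v)$ for parents, ancestors and descendants. The last two include $v$ and extend to sets by taking unions. Put $\mathrm{an}_B(v)=\mathrm{an}(v)\cap B$, and let $H[B]$ be the induced subgraph. A set is *ancestral* if it contains the parents of all its nodes. The *moral graph* joins two nodes if they are adjacent or have a common child. Logarithms are to base 2 unless indicated.

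### 2.2 D-Separation and Markov Equivalence

We write $A\perp A'\mid C$ for d-separation of disjoint sets. It holds if and only if $a\perp a'\mid C$ for all $a\in A$ and $a'\in A'$. The MEC of a DAG $D$ is $[D]$, and its essential graph is $\mathcal E(D)$. We use the following known facts.

* **(F1)** $A\perp A'\mid C$ if and only if $C$ separates $A$ from $A'$ in the moral graph of $D[\mathrm{an}(A\cup A'\cup C)]$ (Lauritzen, 1996).
* **(F2)** If $\mathrm{pa}(v)\subseteq C$, $u\notin C$, and $C\cup\{u\}$ avoids $\mathrm{de}(v)$, then $u\perp v\mid C$.
* **(F3)** If $x\perp y\mid C$, then a common neighbor $z$ lies in $C$ exactly when it is a non-collider on the path $x,z,y$. So the skeleton and one separating set per nonadjacent pair determine the v-structures. The skeleton and v-structures determine $[D]$, and yield $\mathcal E(D)$ in polynomial time (Verma and Pearl, 1990; Meek, 1995).
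* **(F4)** $\mathcal E(D)$ is a chain graph with no induced subgraph $x\to y-z$ (Andersson et al., 1997).
* **(F5)** The parents of $v$ in $D$ are its directed parents in $\mathcal E(D)$ together with a possibly empty clique of its undirected neighbors (Zhang et al., 2024, Lemma 10).

### 2.3 Experiments and Query Oracles

As in the work above, we assume faithfulness and exact tests. A *query* is a triple $(A,A',C)$, and an oracle answers it by d-separation. The oracle for $H$ is always available. An *experiment* has a target set $I\subseteq V$.

* A *soft* experiment changes the mechanisms of its targets. It provides the oracle for $H^{+I}$, which is $H$ with an extra source $F$ whose children are $I$. The query $F\perp v\mid C$ is an *invariance test*: it asks whether the conditional law of $v$ given $C$ is unchanged (Yang et al., 2018).
* A *hard* experiment randomizes its targets. It provides the oracle for $H^{+I}$ and also the oracle for $H^{-I}$, which is $H$ without the edges into $I$.

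A set of nodes is *monochromatic* if, for each target set $I$ in use, it lies inside $I$ or is disjoint from $I$.

## 3 MAIN RESULTS

**Testing and Learning Problems.** A *tester* is given a DAG $G$ and must decide whether $H\in[G]$. A *learner* must output $[H]$. Both may choose experiments and queries adaptively, in any order. The complexity of a problem is the least $Q$ for which a randomized algorithm makes at most $Q$ queries and is correct with probability at least $2/3$ on every input.

A learner yields a tester, and a hard experiment can simulate a soft one.

**Theorem 1.** *With one hard experiment, testing has complexity $\Theta(n^2)$ and learning has complexity $\Theta(n^2\log^2 n)$.*

**Theorem 2.** *With $k\ge2$ experiments, hard or soft, testing and learning both have complexity $\Theta(n^2)$. The constants do not depend on $k$.*

**Theorem 3.** *With one soft experiment, testing and learning both have complexity $n^{\Theta(\log n/\log\log n)}$.*

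The algorithms for Theorems 1 and 2 run in polynomial time, draw their targets before making any query, and use only singletons for $A$ and $A'$. Those for Theorem 1 need no invariance tests. If invariance tests are used, the algorithms of both theorems work without being told which targets were drawn.

The next result shows that the targets must be random, and that a learner with one experiment needs many of them.

**Proposition 4.**

*(a) A deterministic tester with $k$ experiments needs at least $2^{(n-1)/2^k}-4$ queries.*

*(b) Fix $\varepsilon\in(0,1/2]$. For large $n$, a learner whose only experiment has at most $\varepsilon n$ targets needs at least $n^{1/(15\varepsilon)}$ queries.*

### 3.1 Overview of Techniques

**Lower Bound.** In a nearly complete DAG, the oracles cannot see the order inside a monochromatic run of consecutive nodes. A missing edge into a run of length $r$ can hide in about $nr2^r$ ways. One balanced experiment leaves about $n2^{-r}$ such runs. Summing $n^2r$ over logarithmically many lengths gives $n^2\log^2 n$.

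**Upper Bound.** We first sort the nodes into monochromatic blocks consistent with the causal order. These blocks may be large, and they depend on the random targets in a complicated way. We then refine them until the ancestors of a node $w$ within its block fit in a monochromatic initial segment of *one list fixed by $H$ alone*. The length of that segment has a geometric tail, which offsets the exponential cost of searching it.

## 4 LOWER BOUNDS

A *window* of a DAG is a set $W=\{w_1,\dots,w_r\}$ such that $w_i\to w_j$ for all $i<j$, and all its nodes have the same parents and the same children outside $W$. The following lemma is proved in Appendix A.

**Lemma 5.** *Let $W$ be a monochromatic window of $H$ with outside parents $P$.*

1. *Reordering $W$ changes no answer of any oracle.*
2. *Let $u\in P$ and $1<j<r$. If deleting $u\to w_j$ changes the answer of some oracle to $(A,A',C)$, then*
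$$P\setminus C=\{u\},\qquad W\cap C=\{w_1,\dots,w_{j-1}\},\qquad W\cap(A\cup A')=\{w_j\}.$$

For a permutation $\pi$, let $K_\pi$ be the complete DAG with node $\pi(i)$ in position $i$. The *pattern* of $\pi$ is the set of positions $\pi^{-1}(I)$.

We use a standard concentration bound (McDiarmid, 1989). If a function of a uniform permutation changes by $O(1)$ under every transposition, then it is within $n^{2/3}$ of its mean with probability $1-e^{-\Omega(n^{1/3})}$.

### 4.1 Any Number of Experiments

**Lemma 6.** *With any number of experiments, testing needs $\Omega(n^2)$ queries.*

*Proof.* Let $G=K$ be the complete DAG ordered by $<$. We claim that for each query, there are at most two edges of $K$ whose deletion changes the answer. Deletion preserves separations. So it suffices to certify each connection $a\not\perp b\mid C$ with at most two edges of $K$. This is clear when $a,b$ are adjacent. Two cases remain.

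In $K^{-I}$, we may assume $a<b$ and $b\in I$. An active path leaves $b$ by an outgoing edge and must meet a collider. Hence some $c\in C$ is a proper descendant of $b$. Then $c\notin I$, and $a\to c\leftarrow b$ is active.

In $K^{+I}$, we may assume $a=F$ and $b\notin I$. Let an active path start with $F\to x$.

* If $x>b$, then $x$ is an ancestor of $C$. So $F\to x\leftarrow b$ is active, using at most one more edge from $x$ to $C$.
* If $x<b$ and $x\notin C$, use $F\to x\to b$.
* If $x<b$ and $x\in C$, the path continues to a parent $y\notin C$ of $x$. Use $F\to x\leftarrow y\to b$.

Deleting a uniformly random edge therefore changes a run of $Q$ queries with probability at most $2Q/\binom n2$. For a correct tester this probability is at least $1/3$. ∎

*Proof of Proposition 4(a).* Let $G$ be complete. An adversary answers according to a complete DAG with a fixed first node $u$. It maintains a monochromatic interval $W$ of the order, initially $V\setminus\{u\}$. When a target set $I$ is announced, it reorders $W$ so that the larger of $W\cap I$ and $W\setminus I$ is an interval, which becomes the new $W$. By Lemma 5(1), earlier answers stay valid.

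At the end, $r=|W|\ge(n-1)/2^k$, and we may assume $r\ge2$. Choose $v\in W$ and a nonempty proper subset of $W\setminus\{v\}$. Order $W$ so that exactly this subset precedes $v$, and delete $u\to v$. The result lies outside $[G]$. There are $r(2^{r-1}-2)\ge2^r-4$ choices, and by Lemma 5(2) each query excludes at most one. ∎

### 4.2 One Hard Experiment

Let $m=\lfloor n/4\rfloor$. Call the first $m$ positions *early*, the last $m$ *late*, and the others *middle*. Draw $\pi$ uniformly. Independently, let $X$ contain each pair (early position, middle position) with probability $\theta=n^{-3/2}$. The hard instance $H(\pi,X)$ is $K_\pi$ without the edges indexed by $X$.

**Lemma 7.** *Consider a deterministic learner with one fixed target set $I$ that makes at most $Q$ queries and errs on $H(\pi,X)$ with probability at most $1/3+o(1)$. Select, as a function of the pattern, disjoint monochromatic intervals of middle positions. Let $R\subseteq[3,n^{0.1}]$ be a set of lengths. Suppose that, uniformly over $r\in R$, with probability $1-o(1)$ at least $N_r\ge n^{0.6}$ selected intervals have length $r$. Then*
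$$Q=\Omega\Big(n\sum_{r\in R}N_r\,r\,2^r\Big).$$

*Proof.* Say that a query $(A,A',C)$ has *type $(r,j)$* if, for some selected interval $J$ of length $r$:

* exactly one node before $J$ is outside $C$, and that node is early;
* $|\pi(J)\cap C|=j-1$ and $|\pi(J)\cap(A\cup A')|=1$.

Such a $J$ contains the first middle position whose node is outside $C$. So a query has at most one type and one $J$. Let $q_{r,j}$ count the queries of type $(r,j)$ in the run on $H=H(\pi,X)$. Then $\sum q_{r,j}\le Q$.

Fix $r\in R$ and $1<j<r$. Let $\Gamma$ consist of the pairs formed by an early position and the $j$-th position of a selected interval of length $r$. With probability $1-o(1)$ we have $|\Gamma|\ge mN_r$. In that case draw $e\in\Gamma$ uniformly and put $X'=X\cup\{e\}$. Otherwise put $X'=X$. Let $H'=H(\pi,X')$.

Given $\pi$ with $|\Gamma|\ge mN_r$, we have
$$\frac{\Pr[X'=x]}{\Pr[X=x]}=\frac{|x\cap\Gamma|}{\theta|\Gamma|}.$$
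Under the law of $X$, this ratio has mean 1 and variance at most $1/(\theta|\Gamma|)=o(1)$. The laws of $H$ and $H'$ are therefore at total variation distance $o(1)$, and the learner errs on $H'$ with probability at most $1/3+o(1)$.

Call an interval *clean* if no pair of $X$ ends in it. A clean selected interval carries a monochromatic window of $H$. The interval in which $e$ ends is clean with probability at least $1-rm\theta=1-o(1)$, and then $[H]\ne[H']$. Hence, with probability at least $1/3-o(1)$, this interval is clean and the learner is correct on both graphs. In that event, some query in its run on $H$ distinguishes $H$ from $H'$.

Now condition on $X$, and on $\pi$ up to reordering inside the clean selected intervals. By Lemma 5(1), this fixes the run on $H$, and it also fixes the types. The pair $e$ and the internal orders remain uniform and independent. By Lemma 5(2), a distinguishing query has type $(r,j)$. It also determines $e$, the $j$-th node of the interval, and the set of its first $j-1$ nodes. A union bound gives
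$$\frac13-o(1)\le\frac{\mathbb E[q_{r,j}]}{mN_r\cdot r\binom{r-1}{j-1}}.$$
Rearrange and sum over $r$ and $j$, using $\sum_{1<j<r}\binom{r-1}{j-1}\ge2^{r-2}$. ∎

*Proof of the lower bounds in Theorem 1.* Lemma 6 covers testing. For learning we may assume $Q=2^{o(n)}$. Fix the random bits so that the error on $H(\pi,X)$ is at most $1/3$.

We first reduce to a fixed target set. With probability $1-o(1)$ we have $|X|\le m/2$. By (F3), a set $C$ separating two nodes of $H$ must then contain at least $m/2$ early nodes and no late node. A fixed $C$ does so with probability at most $(1-m/n)^{m/2}=2^{-\Omega(n)}$. So with probability $1-o(1)$, all answers before the experiment are "dependent". Modify the learner to assume these answers. Its target set $I$ is now fixed, and Lemma 7 applies.

Call the larger of $I$ and $V\setminus I$ the majority, and let its size be $pn$.

If $p\le0.6$, select the maximal majority runs among the middle positions. For $3\le r\le0.1\log n$, the expected number of length $r$ is $(1+o(1))\frac n2p^r(1-p)^2$. By concentration we may take $N_r=n2^{-r}/20$. Lemma 7 gives
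$$Q=\Omega\Big(n^2\sum_{3\le r\le0.1\log n}r\Big)=\Omega(n^2\log^2n).$$

If $p>0.6$, let $r=\lfloor0.1\log n\rfloor$. Cut the middle into consecutive intervals of length $r$, and select those filled by the majority. We may take $N_r=0.6^r\,n/(4r)$. This gives $Q=\Omega(1.2^r\,n^2)=n^{2+\Omega(1)}$. ∎

*Proof of Proposition 4(b).* Use the same reduction and the last selection rule, with $r=\lfloor\ln n/(10\varepsilon)\rfloor$. Since $(1-\varepsilon)^r\ge n^{-0.2}$, we may take $N_r=n^{0.8}/(4r)$. For large $n$, Lemma 7 gives $Q\ge2^r\ge n^{1/(15\varepsilon)}$. ∎

### 4.3 One Soft Experiment

*Proof of the lower bound in Theorem 3.* Let $G$ be complete and let $H=K_\pi$ for a uniform $\pi$. Obtain $H'$ by deleting the edge from $u=\pi(1)$ to $v=\pi(\lfloor n/2\rfloor)$. A tester's runs on $H$ and $H'$ must differ with probability at least $1/3$.

Fix the tester's random bits. On $H$ all observational answers are "dependent", so its target set $I$ does not depend on $\pi$. We show that the runs differ with probability at most $o(1)+Qn^{-\Omega(\log n/\log\log n)}$.

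*Case 1: $|I|<n/\log^2n$.* Let $r=2\lfloor\log^2n/\log\log n\rfloor+1$. With probability $1-o(1)$, the $r$ positions centered at $v$ hold no target. Condition on $\pi$ up to the order of this window. By Lemma 5, the run on $H$ is fixed, and each query distinguishes $H'$ with probability at most $\binom{r-1}{(r-1)/2}^{-1}=2^{-\Omega(r)}$.

*Case 2: $|I|\ge n/\log^2n$.* Let $t=\lfloor0.1\log n/\log\log n\rfloor$, so that $(|I|/n)^t\ge n^{-0.2}$. By concentration, the following hold with probability $1-o(1)$. There are $t$ consecutive targets within positions $[2,n/4]$, another $t$ within $[3n/4,n]$, and at least $\sqrt n$ targets in between.

Choose two such runs as a function of the pattern. The *core* is the stretch from the start of the first run to the end of the second. Condition on the pattern and on $\pi$ outside the core. The set $I'$ of targets in the core is then uniformly ordered.

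Call a query *deep* if $C\cap I'$ is an initial segment of $I'$ of length between $t$ and $|I'|-t$. A fixed query is deep with probability at most $\binom{|I'|}t^{-1}=n^{-\Omega(t)}$.

We claim that a query that is not deep has the same answer for $H$ and $H'$, and that this answer is determined by the conditioning. Only nonadjacent pairs need to be checked.

* For the pair $u,v$, or a pair $F,x$ with $x\notin I$ in the core, every other node of $I'$ is a common neighbor. By (F3), separation forces the query to be deep.
* For $F,x$ with $x\notin I$ before the core, let $w$ be the first core node. If $C$ contains $w$ or a later node, then $F\to w\leftarrow x$ is active. Otherwise, by (F1), only $F$ and the nodes before the core matter.
* For $F,x$ with $x\notin I$ after the core, let $w$ be the last core node. If $w\notin C$, then $F\to w\to x$ is active. If $w\in C$ and some earlier $y\notin C$, then $F\to w\leftarrow y\to x$ is active. Otherwise, by (F1), only $F$ and the nodes after the core matter.

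So both runs follow one fixed sequence of queries until a deep query occurs. A union bound finishes the proof. ∎

With $I=\varnothing$ and a window of linear length, Case 1 also gives the first row of the table for randomized algorithms.

## 5 UPPER BOUND

A *topological partition* is an ordered partition of $V$ into *blocks*, with no edge of $H$ from a later block to an earlier one. The *prefix* of a block is the union of the earlier blocks. A directed path between two nodes of a block stays in that block. A block $B$ may be split into $(Y,B\setminus Y)$ whenever $Y$ is ancestral in $H[B]$.

The proofs omitted from this section are in Appendix B.

**Lemma 8.** *Let $S$ and $B$ be disjoint node sets of a DAG $D$, with $S$ and $S\cup B$ ancestral.*

1. *For $x,y\in B$ and $C\subseteq B\setminus\{x,y\}$, we have $x\perp y\mid S\cup C$ in $D$ if and only if $x\perp y\mid C$ in $D[B]$.*
2. *For $u\in S$ and $v\in B$, we have $u\not\perp v\mid S\setminus\{u\}$ if and only if $u$ has a child in $\mathrm{an}_B(v)$.*

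> **Algorithm 1: Learning with one hard experiment.**
> 1. Put each node in $I$ independently with probability $1/2$, and run the experiment.
> 2. Find a topological partition into monochromatic blocks (Lemma 9).
> 3. Refine it by dependence profiles (Lemma 10).
> 4. Learn the essential graph of each block (Lemma 11).
> 5. Find the edges between blocks and return $[H]$ (Lemma 12).

### 5.1 The Experiment Yields Monochromatic Blocks

**Lemma 9.** *For every $I$, a topological partition into monochromatic blocks can be found with $O(n^2)$ queries to $H$ and $H^{-I}$.*

*Proof.* For $v\notin I$, let $T(v)$ be the set of targets that are ancestors of $v$ in $H^{-I}$. Targets are sources of $H^{-I}$, so $i\in T(v)$ exactly when $i$ and $v$ are marginally dependent there. All these sets are found with at most $n^2$ queries.

Start with the single block $V$. It suffices to split any block $B$ that is not monochromatic with at most $n$ queries. Let $S$ be its prefix. Choose $v\in B\setminus I$ minimizing the size of $T=T(v)\cap B$.

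If $T=\varnothing$, then $\{y\in B\setminus I:T(y)\cap B=\varnothing\}$ is a nonempty proper ancestral subset of $H[B]$, and we split it off.

Otherwise, let $Y$ be the set of nodes of $B\setminus I$ that are ancestors of $v$ in $H^{-I}$. In $H$, all parents of $Y$ lie in $S\cup T\cup Y$. Each $y\in Y$ has $T(y)\cap B\subseteq T$, and minimality forces equality. So every node of $T$ is a proper ancestor of every node of $Y$. Hence, in $H$,
$$\mathrm{de}(Y)\cap(S\cup T)=\varnothing.\tag{1}$$

We claim that a node $x\in B\setminus(T\cup\{v\})$ satisfies $x\not\perp v\mid S\cup T$ in $H$ exactly when $x\in\mathrm{de}(Y)$.

If $x\in\mathrm{de}(y)$ with $y\in Y$, then a collider-free path inside $\mathrm{de}(y)$ joins $x$ to $v$. It is active by (1). Conversely, follow an active path from $v$ to $x$. While it moves to parents, it avoids $S\cup T$ and so stays in $Y$. Once it moves to a child, it cannot turn again, because a collider in $\mathrm{de}(Y)$ would block it by (1). Thus $x\in\mathrm{de}(Y)$.

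So at most $n$ queries find $B\cap\mathrm{de}(Y)$, although $Y$ itself is unknown. This set contains $v$, misses $T$, and is closed under descendants in $B$. We split it off as the later part. ∎

### 5.2 Refined Blocks Contain Few Ancestors

For $x\in\mathrm{an}(w)$, let $\ell(x,w)$ be the length of the *longest* directed path from $x$ to $w$. List $\mathrm{an}(w)$ by increasing $\ell(\cdot,w)$, breaking ties by label. This list starts with $w$ and depends only on $H$.

Given a topological partition, the *run length* $\rho(w)$ is the length of the longest initial segment of this list that lies in the block of $w$. In Lemmas 10–12, $\rho$ always refers to the partition before refinement. The algorithms do not need to know it.

**Lemma 10.** *With $O(n\sum_w\rho(w))$ queries to $H$, a topological partition can be refined so that, for every final block $U$, the graph $H[U]$ has a single source and $|\mathrm{an}_U(w)|\le\rho(w)$ for all $w\in U$.*

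*Proof.* For a block $B$ with prefix $S$, define the *profile* of $v\in B$ by
$$N(v)=\{v\}\cup\{u\in(S\cup B)\setminus\{v\}:u\not\perp v\mid S\setminus\{u\}\}.$$
By Lemma 8, $N(v)\cap B$ consists of the nodes that share an ancestor in $B$ with $v$, and $N(v)\cap S$ consists of the parents of $\mathrm{an}_B(v)$ in $S$. Hence $x\in\mathrm{an}_B(w)$ implies $N(x)\subseteq N(w)$.

A *round* replaces $B$ by its classes of equal profile, sorted by profile size. The partition stays topological, and the cost is at most $n$ queries per node. We repeat on each new block, and call a block final when it has only one class.

The key claim is that if $x\in\mathrm{an}_B(w)$ and $N(x)=N(w)$, then
$$\big|\{y\in\mathrm{an}(w):\ell(y,w)\le\ell(x,w)\}\big|\le\rho(w).\tag{2}$$
To see this, take $y\in\mathrm{an}(w)\setminus B$. A directed path from $y$ to $w$ enters $B$ from some $u\in N(w)\cap S$. Since $N(w)=N(x)$, the node $u$ is a proper ancestor of $x$, and so is $y$. Therefore $\ell(y,w)>\ell(x,w)$. The set in (2) is thus an initial segment of the list of $w$ lying in $B$. As $B$ is contained in the original block of $w$, (2) follows.

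In a final block $U$, every profile contains $U$. So any two nodes share an ancestor in $U$, and $H[U]$ has a single source $a$. Every $y\in\mathrm{an}_U(w)$ has $\ell(y,w)\le\ell(a,w)$. Applying (2) with $x=a$ gives $|\mathrm{an}_U(w)|\le\rho(w)$.

It remains to count rounds. Let $B_0\supseteq B_1\supseteq\cdots$ be the successive blocks of $w$. Apply (2) in $B_0$ to the node $x\in\mathrm{an}_{B_1}(w)$ with largest $\ell(x,w)$. This gives $|\mathrm{an}_{B_1}(w)|\le\rho(w)$. So for some $j\le\rho(w)$ we have $\mathrm{an}_{B_{j+1}}(w)=\mathrm{an}_{B_j}(w)$. Then $B_{j+1}$ contains a source $a$ of $H[B_j]$.

We show that $B_{j+1}$ is final. Let $S$ and $N$ refer to $B_j$. Take $v\in B_{j+1}$ and $y\in\mathrm{an}_{B_j}(v)$. Since $y\in N(v)=N(a)$, the node $y$ descends from $a$. So $N(a)\subseteq N(y)\subseteq N(v)$, and $y\in B_{j+1}$. Thus $\mathrm{an}_{B_{j+1}}(v)=\mathrm{an}_{B_j}(v)$, and this set contains $a$. In the next round every node of $B_{j+1}$ has the profile $B_{j+1}\cup(N(a)\cap S)$.

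Hence $w$ takes part in at most $\rho(w)+2$ rounds. ∎

### 5.3 Recovering the Edges

**Lemma 11.** *The graphs $\mathcal E(H[U])$ for all final blocks $U$ can be found with $O(n^2+\sum_w\rho(w)^32^{\rho(w)})$ queries to $H$.*

For $v\in U$, a *candidate* is the union of the directed parents of $v$ in $\mathcal E(H[U])$ with a clique $K$ of its undirected neighbors. By (F5), the true set $\mathrm{pa}(v)\cap U$ is a candidate. These are the conditioning sets of the class-II tests of Zhang et al. (2024), applied within one block.

**Lemma 12.** *All nodes together have at most $\sum_w\rho(w)2^{\rho(w)}$ candidates, and at most $\sum_w\rho(w)^t$ of these have $|K|<t$. At most $n$ further queries per candidate determine $[H]$.*

*Proof.* The set $K\cup\{v\}$ is a clique of $H[U]$, so it lies in $\mathrm{an}_U(w)$, where $w$ is its last node. Both counts follow from Lemma 10.

Let $S$ be the prefix of $U$. For each $u\in S$, $v\in U$ and candidate $P$ of $v$, query
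$$u\perp v\mid(S\setminus\{u\})\cup P.\tag{3}$$
Adjacent nodes are never separated. If $u,v$ are nonadjacent, then (3) holds for $P=\mathrm{pa}(v)\cap U$ by (F2). For nonadjacent pairs inside $U$, Lemma 8(1) turns a separating set in $H[U]$ into one in $H$. Now (F3) gives $[H]$. ∎

All the steps take polynomial time per query. In particular, cliques can be listed with polynomial delay by backtracking.

*Proof of the upper bounds in Theorem 1.* Let $\rho$ refer to the partition from Lemma 9. If $\rho(w)\ge r$, then a fixed set of $r$ nodes is monochromatic. Hence
$$\Pr[\rho(w)\ge r]\le2^{1-r}.$$
In particular, every fixed moment of $\rho(w)$ is $O(1)$. Put $L=\lceil\log(40n)\rceil$. With probability at least $0.95$, all run lengths are below $L$. Moreover, for $c\ge1$,
$$\mathbb E\big[\rho(w)^c\,2^{\rho(w)}\,\mathbf 1\{\rho(w)<L\}\big]\le\sum_{r<L}2r^c\le2L^{c+1}.$$

*Learning.* By Lemmas 9–12 and Markov's inequality, with probability at least $0.9$ Algorithm 1 finishes within $O(n^2+nL^4+n^2L^2)=O(n^2\log^2n)$ queries. We stop it at this budget. Whenever it finishes, its output is correct.

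*Testing.* For each nonadjacent pair of $G$, query in $H$ one set that separates the pair in $G$, and reject on dependence. These are the class-I tests of Zhang et al. (2024). If they all pass and $H\notin[G]$, then by (F3) some pair $x,y$ is adjacent in $G$ but not in $H$. Fix such a pair. It does not depend on $I$.

Now run Algorithm 1, but ask (3) only for candidates with $|K|<7$. Reject if a pair adjacent in $G$ is found to be nonadjacent in $H$. The last step now costs at most $n\sum_w\rho(w)^7$ queries, which has expectation $O(n^2)$. So a total budget of $O(n^2)$ suffices with probability at least $0.9$. Accept if the run ends, or the budget runs out, without a rejection.

This tester never rejects when $H\in[G]$. Otherwise, a completed run detects $x,y$ whenever $\rho(x),\rho(y)\le7$, since their true candidates then have $|K|<7$. That condition fails with probability at most $1/64$. ∎

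## 6 SOFT EXPERIMENTS

Without the oracle for $H^{-I}$, we need another way to obtain monochromatic blocks. For a block $B$ with prefix $S$, apply Lemma 8(2) in $H^{+I}$ to the ancestral set $S\cup\{F\}$. This gives
$$\{v\in B:F\perp v\mid S\}=\{v\in B:\mathrm{an}_B(v)\cap I=\varnothing\}.\tag{4}$$
This set is ancestral in $H[B]$. It splits $B$ whenever $B$ meets $I$ and $H[B]$ has a source outside $I$.

### 6.1 Two Experiments

*Proof of Theorem 2.* Lemma 6 gives the lower bound. For the upper bound, color the nodes independently and uniformly with $0,1,2$. Run soft experiments on the color classes $I_1$ and $I_2$, with extra nodes $F_1$ and $F_2$.

*First pass.* If a block meets both $I_1$ and $I_2$, then any of its sources lies outside one of them, so (4) splits it. After $O(n^2)$ queries, every block misses $I_1$ or $I_2$. Hence $\Pr[\rho(w)\ge r]\le2(2/3)^r$.

Apply Lemmas 10 and 11. Then, for each $j\in\{1,2\}$, each node $v$ and each candidate $P$ of $v$, query $F_j\perp v\mid S\cup P$. Here $S$ is the prefix of the final block $U$ of $v$.

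With probability at least $0.99$, all run lengths are below $L=\lceil\log_{3/2}(200n)\rceil$. Also,
$$\sum_w\mathbb E\big[\rho(w)^32^{\rho(w)}\mathbf 1\{\rho(w)<L\}\big]=O\big(nL^3(4/3)^L\big)=O(n^{1.72}).$$
So this pass costs $O(n^2)$ queries with probability at least $0.9$.

*Separating the colors.* By (F2), some query for $(j,v)$ returns independence exactly when $v\notin I_j$. By (F3), the separating set then orients every edge of $H[U]$ between $v$ and $I_j$.

Form a DAG $D$ from $H[U]$ by adding, for each $j$, two new sources whose children are $I_j\cap U$. We know the skeleton and v-structures of $D$, and hence $\mathcal E(D)$. Every new edge belongs to a v-structure and is therefore directed. By (F4), each chain component inside $U$ has a single color. Sorting these components topologically refines $U$ into monochromatic blocks.

*Second pass.* The new partition satisfies $\Pr[\rho(w)\ge r]\le3^{1-r}$, so $\mathbb E[\rho(w)^32^{\rho(w)}]=O(1)$. Lemmas 10–12 now find $[H]$ with $O(n^2)$ expected queries. Markov's inequality completes the proof. ∎

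This algorithm never consults the target sets. Appendix C shows how to recover the targets of a hard experiment.

### 6.2 One Experiment

*Proof of the upper bound in Theorem 3.* Put each node in $I$ independently with probability $p=(\log n)^{-1/2}$. Let $t=\lceil6\log n/\log\log n\rceil$, so that $p^t\le n^{-3}$. With probability at least $1-1/n$, every set of the form $(\mathrm{de}(a)\cap\mathrm{an}(v))\setminus\{v\}$ that lies inside $I$ has at most $t$ nodes. Assume this holds.

We alternate between applying Lemma 10 and splitting a block $U$ that is not monochromatic. Let $S$ be its prefix and $a$ its source. If $a\notin I$, use (4). Otherwise,
$$Y=\{x\in U:\mathrm{an}_U(x)\subseteq I\}$$
is a nonempty proper ancestral subset of $H[U]$, and we find it as follows. For every $v\in U\setminus I$ and $T\subseteq U\cap I$ with $|T|\le t$ and $F\perp v\mid S\cup T$, mark $v$. Also mark every other $x\in U\setminus T$ with $x\not\perp v\mid S\cup T$ in $H$.

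Every $x\in U\setminus Y$ is marked. Indeed, let $v$ be an earliest ancestor of $x$ in $U\setminus I$. Its proper ancestors in $U$ are all targets, so there are at most $t$ of them. By (F2), the choice $T=\mathrm{pa}(v)\cap U$ is used, and it marks $x$.

No $x\in Y$ is marked. Otherwise, by Lemma 8(1), some path in $H[U]$ from $x$ to $v$ is active given $T$. Follow it from $x$ for as long as it moves to parents, ending at a node $z$. Then $z\in I\setminus T$, so $z\ne v$, and the path leaves $z$ by an outgoing edge. Prepending $F\to z$ to the remainder contradicts $F\perp v\mid S\cup T$.

Thus $n^{t+O(1)}$ queries give monochromatic blocks. A fixed set of $r$ nodes is monochromatic with probability at most $2e^{-pr}$ for large $n$. So with high probability all run lengths are $O(\log^{3/2}n)$. Lemmas 10–12 then finish with $n^{O(\sqrt{\log n})}$ further queries. ∎

## 7 DISCUSSION

A constant number of experiments cannot in general identify a causal DAG. Our results show that it nevertheless changes the cost of finding the equivalence class from exponential to quadratic. They also separate hard from soft experiments. The two kinds identify the same interventional equivalence classes (Yang et al., 2018), but only a hard experiment gives polynomial complexity when used once.

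The results concern exact oracles under faithfulness, and the conditioning sets can have linear size. They bound the number of tests and the running time, and leave the sample complexity open. It would also be useful to know the complexity for each given class $[G]$, and how much a few experiments help in the presence of latent confounders or cycles.

## A OMITTED PROOFS OF LOWER BOUNDS

### Proof of Lemma 5

Let $D$ be the DAG behind the oracle. If $D=H^{-I}$ and $W\subseteq I$, then neither operation changes $D$. In all other cases $W$ is a window of $D$, with outside parents $P$ or $P\cup\{F\}$.

(1) Reordering preserves acyclicity and the skeleton. No edge inside a window belongs to a v-structure, so the v-structures are also preserved. Apply (F3).

(2) Put $v=w_j$. Because of the path $u\to w_1\to v$, the deletion preserves all ancestor relations. Let $Z=\mathrm{an}(A\cup A'\cup C)$. By (F1), the two moral graphs on $Z$ differ, so $v\in Z$.

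A lost moral edge must join $u$ to $v$ or to another parent of $v$. The parents of $v$ are $w_{j-1}$ and the parents of $w_{j-1}$, so they remain a moral clique. Hence only the edge $u-v$ is lost. This requires $w_{j+1}\notin Z$, since $w_{j+1}$ is a common child of $u$ and $v$.

Every child of $v$ lies in $\mathrm{de}(w_{j+1})$, so $v$ has no child in $Z$. Therefore $v\in A\cup A'\cup C$, while $w_{j+1},\dots,w_r$ lie outside this set.

Some moral path from $A$ to $A'$ avoiding $C$ uses the edge $u-v$. So $u,v\notin C$. Finally, every other parent $y$ of $v$ lies in $C$. Otherwise $u-y-v$ would replace the lost edge. ∎

## B OMITTED PROOFS OF UPPER BOUND

### Proof of Lemma 8

(1) The ancestral set in (F1) is $S\cup Z$, where $Z=\mathrm{an}_B(\{x,y\}\cup C)$. No node of $B$ has a child in $S$. So removing $S$ from the moral graph leaves exactly the moral graph of $D[Z]$.

(2) The ancestral set is $S\cup\mathrm{an}_B(v)$. Removing $S\setminus\{u\}$ from its moral graph leaves $u$ and the connected set $\mathrm{an}_B(v)$. The node $u$ has a moral neighbor in this set exactly when it has a child there. ∎

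### Proof of Lemma 11

We follow the elimination scheme of Mokhtarian et al. (2021), with a cost analysis that charges individual nodes. Fix a final block $U$. Lemma 8(1) supplies an oracle for $H[U]$.

We maintain a set $W\subseteq U$ such that the d-separations of $H[U]$ among the nodes of $W$ are those of $D=H[W]$. We also maintain the moral graph of $D$. Initially $W=U$, and the queries $x\perp y\mid W\setminus\{x,y\}$ give the moral graph. Let $M(v)$ be the set of moral neighbors of $v$.

Say that $v$ *passes* if $x\not\perp y\mid C$ whenever
$$v\in\{x,y\}\cup C\subseteq M(v)\cup\{v\}.$$
If $|M(v)|=m$, this check takes $O((m+1)^22^m)$ queries. Every sink of $D$ passes: it is adjacent to its parents, and conditioning on it connects any two of them.

**A passing node can be removed.** Suppose $v$ passes. We show that directing all its edges into it gives a DAG $D'$ equivalent to $D$. Clearly $D'$ is acyclic and has the same skeleton.

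No v-structure is lost. Such a v-structure would be $v\to c\leftarrow y$, with $y\in M(v)$ nonadjacent to $v$. In the moral graph of $D[\mathrm{an}(\{v,y\})]$, the nodes $v$ and $y$ are nonadjacent. The neighbors of $v$ in that graph form a subset of $M(v)$ that d-separates $v$ from $y$. This contradicts passing.

No v-structure is gained. Such a v-structure would involve nonadjacent neighbors $x,c$ of $v$, with $v\to c$ in $D$. If $x\in\mathrm{de}(c)$, then $x$ is also a child of $v$, and we exchange their roles. So assume $x\notin\mathrm{de}(c)$. Then $x\perp c\mid\mathrm{pa}(c)$ by (F2), and $v\in\mathrm{pa}(c)\subseteq M(v)\cup\{v\}$. This again contradicts passing.

The set $W\setminus\{v\}$ is ancestral in $D'$, so removing $v$ preserves the invariant. Equivalent DAGs have the same moral graph, so the parents of $v$ in $D'$ are $M(v)$. Only moral edges inside $M(v)$ can disappear, and we retest these with $\binom m2$ queries.

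Give each removed node its set $M(v)$ as parents. By induction, the resulting DAG has the skeleton and v-structures of $H[U]$.

**Cost.** Among the current pairs $(v,M(v))$ that have not been checked, always check one with smallest $|M(v)|$. Remove $v$ if it passes. The outcome depends only on the pair, and sinks pass, so the process continues until $W$ is empty. Since $M(v)$ only shrinks, each node is checked at most once at each size $m$.

Consider the first check at size $m$. At that moment every sink $z$ of $D$ has at least $m$ parents, so $\rho(z)>m$ by Lemma 10. Every node of $W$ is an ancestor of a sink. The total number of checks at size $m$ is therefore at most
$$|W|\le\sum_{z\in U:\ \rho(z)>m}\rho(z).$$
The checks and updates together cost
$$\sum_{m\ge0}O\big((m+1)^22^m\big)\sum_{z\in U:\ \rho(z)>m}\rho(z)=O\Big(\sum_{z\in U}\rho(z)^32^{\rho(z)}\Big).$$
Adding the initial $\binom{|U|}2$ queries and summing over the blocks proves the lemma. ∎

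## C UNKNOWN TARGETS OF A HARD EXPERIMENT

We recover $I$ with $O(n^2)$ queries. For each $v$, find the set of nodes marginally dependent on $v$ in $H^{-I}$, including $v$ itself. This is the union of the descendant sets, in $H^{-I}$, of the sources above $v$.

Group the nodes by these sets. The groups whose sets are minimal under inclusion are exactly the sets $U_a$, where $a$ is a source of $H^{-I}$ and $U_a$ consists of the nodes whose only source ancestor is $a$. Every target is such a source.

For $v\in U_a$, we claim that $v\in I$ exactly when $F\not\perp v\mid U_a\setminus\{v\}$ in $H^{+I}$. A target is adjacent to $F$, so suppose $v\notin I$.

* If $a\notin I$, then $U_a$ is ancestral in $H$ and contains no target. So $F$ is isolated in the moral graph of (F1).
* If $a\in I$, then $v\neq a$, and the ancestral set in (F1) is $U_a\cup\mathrm{an}(a)$. The children of $v$ in this set lie in $U_a\setminus\{a\}$, and all parents of nodes in $U_a\setminus\{a\}$ lie in $U_a$. So every moral neighbor of $v$ is in the conditioning set.

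In both cases $F\perp v\mid U_a\setminus\{v\}$. Hence $\binom n2$ marginal tests and at most $n$ invariance tests determine $I$. ∎
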